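\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}
\usepackage{enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\DD}{\widehat{\mathcal{M}}}
\newcommand{\PS}{\mathsf{PSPACE}}

\title{On Reachable Assignments in Arbitrary Networks:\\
Trading Cycles and a Connected Version of Rado's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Agents occupy the vertices of a graph and hold items that they find acceptable.
In one round, every item may move along one edge, provided that all agents accept the result.
When each agent holds one item, a round is a collection of trading cycles in the graph; on a tree, these are the pairwise exchanges studied by Ito et al.
We prove that, on every graph, if the acceptable bundles of each agent form a matroid, then all assignments are reachable from each other if and only if the possible holders of each item induce a connected subgraph.
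For such preferences, it follows that reachability can be decided in polynomial time and that quadratically many rounds suffice.
We also show that both long trading cycles and the matroid assumption are needed.
If at most $k$ agents may take part in a trade, for a fixed $k \ge 2$, then reachability is $\PS$-complete on every graph class that is closed under attaching leaves and has a member with a cycle longer than $k$.
With unrestricted rounds, it is $\PS$-complete for every fixed downward-closed type of preference that is not a matroid.
\end{abstract}

\section{Introduction}

\subsection{Our Contributions}

Ito, Kakimura, Kamiyama, Kobayashi, Nozaki, Okamoto, and Ozeki~\cite{IKK22} studied the following process.
Each vertex of a communication graph is an agent who holds one item and regards every item as either acceptable or not.
Two neighbors may exchange their items if both accept the outcome.
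They proved that, on a tree, a strict form of Hall's condition makes all assignments reachable from each other, provided that the agents accepting each item form a subtree.
From this they derived a polynomial-time algorithm for reachability on trees.
On complete graphs, they proved that reachability is $\PS$-complete.
They asked about other graphs, about the length of reconfiguration sequences on trees, and about other preferences.

We show that their tree theorem is a special case of a theorem on all graphs.
In a housing market, the basic operation is a trading cycle, in which each participant passes her item to the next.
We allow trading cycles that follow the edges of the communication graph.
On a tree, these are exactly the pairwise exchanges.
More generally, we let agents hold bundles, and in one \emph{round} we let every item move along at most one edge.
Our results are as follows.

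\begin{enumerate}
\item
Suppose that the acceptable bundles of each agent are the independent sets of a matroid.
Call an agent a \emph{possible holder} of an item if some assignment gives it to her.
On every graph, all assignments are reachable from each other by rounds if and only if the possible holders of each item induce a connected subgraph (Theorem~\ref{thm:char}).
If there are $n$ items and these subgraphs have diameter at most $D$, then $8n(D+1)$ rounds suffice.
This bound is optimal up to a constant factor.

\item
For such preferences, a description of all assignments reachable from a given one can be computed in polynomial time (Theorem~\ref{thm:algo}).
Thus we can decide reachability, construct a reconfiguration sequence, and maximize an additive objective over the reachable assignments.

\item
Suppose that each agent holds one item and at most $k$ agents may take part in a trade, where $k\ge2$ is fixed.
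On a graph class closed under attaching leaves, reachability is polynomial-time solvable if no member has a cycle longer than $k$, and is $\PS$-complete otherwise (Theorem~\ref{thm:short}).

\item
Suppose that all agents have a fixed downward-closed type of preference.
Reachability by rounds is polynomial-time solvable if this type is a matroid, and is $\PS$-complete otherwise (Theorem~\ref{thm:type}).
\end{enumerate}

These results have two consequences for the pairwise model of~\cite{IKK22}.
On a tree, every reachable assignment can be reached by $O(n^2)$ exchanges.
Among classes closed under attaching leaves, only classes of forests are tractable, unless $\mathsf{P}=\PS$.

One motivation in~\cite{IKK22} was to generate random assignments~\cite{BM04} by a Markov chain, which must be irreducible for this purpose.
For a chain that may use every trading cycle, the first result gives an exact criterion for irreducibility on every network.

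The proof has two main ideas.
First, we let an item be \emph{parked} on an edge, which means that it steps to either end whenever another item needs to pass.
The feasible ways to park items are described by a matroid.
Second, we do not steer toward the target assignment.
We steer both the initial and the target assignment toward a common parking plan, which itself changes along a tour of the items.

\subsection{Backgrounds}

Trading cycles go back to Shapley and Scarf~\cite{SS74}.
Reachability by exchanges along a network was introduced by Gourv\`es, Lesca, and Wilczynski~\cite{GLW17} for strict preferences; see also~\cite{HX20,MB20}.
The work closest to ours is~\cite{IKK22}, from which we take the notion of a stable subset and the idea of splitting an instance along it.
The hardness result there comes from perfect matching reconfiguration~\cite{BBH19}.
Matroids are a standard way to extend dichotomous preferences to bundles; see, e.g.,~\cite{BEF21}.

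Our characterization concerns the reconfiguration of transversals.
Ardila and Ruiz~\cite{AR08} showed that, if Hall's condition holds with surplus one, then all systems of distinct representatives are connected by changes of one representative.
Wdowinski~\cite{W25} proved a broad topological generalization, which includes independent transversals in matroids.
Lubiw and Pathak~\cite{LP16} characterized reachability between labelled bases of a matroid.
In these results a representative may jump to any available element.
In ours it must follow the edges of a graph, and there need not be any vacant place.

Motion along edges is the subject of pebble motion, where feasibility can be tested in polynomial time both without and with rotations along cycles~\cite{KMS84,YR12}.
There, every pebble may visit every vertex.
Forbidding certain pairs of tokens to swap leads to $\PS$-completeness~\cite{BLM26}.
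Our constraints instead forbid certain tokens to visit certain vertices.

The auxiliary matroid in our proof extends the Dilworth truncation~\cite{D44}.
The existence of one parking plan is a matroid form of a theorem of Lov\'asz~\cite{L70}, and we obtain it by standard uncrossing; see also Postnikov's dragon marriage theorem~\cite{P09}.
Lemma~\ref{lem:tour} uses the familiar shortest-path exchange argument from matroid intersection~\cite{S03}.

\section{Preliminaries}

Let $N$ be a finite set of agents, let $G=(N,E)$ be a simple undirected graph, and let $M$ be a set of $n\ge1$ items.
Each agent $i$ has a nonempty family $\FF_i\subseteq 2^M$ of \emph{acceptable bundles}, closed under taking subsets.
The preferences are \emph{matroidal} if every $\FF_i$ is the family of independent sets of a matroid.
In algorithms, we assume that membership in $\FF_i$ can be tested in polynomial time.

An \emph{assignment} is a map $a\colon M\to N$ such that $a^{-1}(i)\in\FF_i$ for all $i\in N$.
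Unlike~\cite{IKK22}, we map items to agents.
If the ranks of the matroids sum to $n$, then every agent holds a base in every assignment.
Hence, by truncating the matroids, we can also model agents who refuse to let their bundles shrink.

Assignments $a$ and $b$ are one \emph{round} apart if, for every item $j$, the agents $a(j)$ and $b(j)$ are equal or adjacent.
We say that $b$ is \emph{reachable} from $a$ if a sequence of rounds leads from $a$ to $b$.
This relation is symmetric.
The set of \emph{possible holders} of $j$ is
\[
P_j=\{a(j)\mid a \text{ is an assignment}\}.
\]

In the \emph{single-item setting}, $|N|=|M|$ and every acceptable bundle has at most one item.
Such preferences are matroidal, and every assignment is a bijection.
A \emph{trade of length $\ell\ge2$} involves distinct agents $i_1,\dots,i_\ell$, each adjacent to the next in cyclic order.
Each passes her item to the next, who must accept it.
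An \emph{exchange} is a trade of length two.
A round consists of disjoint trades, which can be performed one after another.
Thus rounds and trades define the same reachability relation.

We write $S+x$ and $S-x$ for $S\cup\{x\}$ and $S\setminus\{x\}$.
Besides elementary matroid theory, we use the following known results.
\begin{itemize}
\item
\emph{Rado's theorem}~\cite[Section~11.2]{O11}.
In a matroid with rank function $r$, sets $A_j$ $(j\in J)$ have distinct representatives that form an independent set if and only if $r(\bigcup_{j\in X}A_j)\ge|X|$ for all $X\subseteq J$.
\item
\emph{The Edmonds--Rota theorem}~\cite[Section~11.1]{O11}.
Let $f$ be an integer-valued nondecreasing submodular set function, possibly with $f(\emptyset)<0$.
The sets $I$ such that $|S|\le f(S)$ for all nonempty $S\subseteq I$ are the independent sets of a matroid.
\item
Weighted matroid intersection and submodular function minimization can be solved in polynomial time with oracle access~\cite{S03}.
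\item
\emph{Satisfiability reconfiguration} is $\PS$-complete~\cite{GKMP09}.
Its input is a 3-CNF formula and two satisfying truth assignments.
The question is whether one can be turned into the other by flipping one variable at a time while the formula stays satisfied.
\end{itemize}
In the last problem, we may assume that every variable occurs in some clause and that every clause has three distinct variables.
Indeed, tautologies and unused variables can be deleted, and a short clause $c$ can be replaced with $(c\vee w)\wedge(c\vee\neg w)$ for a new variable $w$.

\section{General Graphs: A Characterization}
\label{sec:char}

The following is our main theorem.

\begin{theorem}\label{thm:char}
Let $G$ be any graph.
Suppose that the preferences are matroidal and that an assignment exists.
Then all assignments are reachable from each other if and only if $G[P_j]$ is connected for every $j\in M$.

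If every $G[P_j]$ is connected and has diameter at most $D$, then any two assignments are joined by at most $8n(D+1)$ rounds.
In the single-item setting, they are joined by at most $8n(D+1)$ trades.
\end{theorem}

In the single-item setting, suppose that every nonempty proper subset $X$ of items is acceptable to more than $|X|$ agents in total.
By Hall's theorem, every agent who accepts $j$ then belongs to $P_j$.
Hence Theorem~\ref{thm:char} contains \cite[Theorem~1]{IKK22}.

The condition is necessary because, along a sequence of rounds, the holders of $j$ form a walk in $G[P_j]$.
We prove sufficiency in a more general form.

Let $\MM$ be a matroid on a finite set $V$ with rank function $r$.
Let $G_j=(V_j,L_j)$, $j\in M$, be simple graphs whose vertex sets partition $V$.
A \emph{transversal} is a map $a\colon M\to V$ such that $a(j)\in V_j$ for all $j$ and $a(M)$ is independent.
Transversals $a$ and $b$ are one round apart if $a(j)$ and $b(j)$ are equal or adjacent in $G_j$ for every $j$.

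\begin{theorem}\label{thm:rado}
Suppose that every $G_j$ is connected and has diameter at most $D$, and that every element of $V$ is used by some transversal.
Then any two transversals are joined by at most $8n(D+1)$ rounds.
\end{theorem}

To obtain the bound on rounds in Theorem~\ref{thm:char}, let $G_j$ be a copy of $G[P_j]$ on $V_j=\{j\}\times P_j$.
Declare $S\subseteq V$ independent if $\{j\mid (j,i)\in S\}\in\FF_i$ for every agent $i$.
This is a direct sum of matroids, and its transversals are the assignments.
The bound on trades is proved in Section~\ref{sec:count}.

For $X\subseteq M$, write $V_X=\bigcup_{j\in X}V_j$ and $L_X=\bigcup_{j\in X}L_j$, and put $L=L_M$.

\subsection{Stable Subsets}
\label{sec:stable}

The proof of Theorem~\ref{thm:rado} is by induction on $n$.
If $n=1$, every vertex is a transversal, and $D$ rounds suffice.
Let $n\ge2$.
Since a transversal exists, $r(V_X)\ge|X|$ for every $X\subseteq M$.
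Following~\cite{IKK22}, call a nonempty set $X$ \emph{stable} if equality holds.

Suppose that $X\subsetneq M$ is stable.
Every transversal maps $X$ onto a base of $V_X$.
Therefore, the transversals are exactly the combinations of a transversal for $X$ in the restriction $\MM|V_X$ and a transversal for $M\setminus X$ in the contraction $\MM/V_X$.
Both smaller instances satisfy the hypothesis.
Solving one and then the other takes at most $8|X|(D+1)+8(n-|X|)(D+1)$ rounds, as required.

We may thus assume that no proper subset is stable.
Truncating $\MM$ to rank $n$ changes neither this property nor the transversals.
Since every element is used by a transversal, we have the following.
\begin{equation}\label{eq:A}
\MM \text{ has no loops},\qquad r(V)=n,\qquad r(V_X)\ge|X|+1 \quad\text{for } \emptyset\ne X\subsetneq M.
\end{equation}

\subsection{Parking Items on Edges}

For $S\subseteq V\cup L$, let $\partial S\subseteq V$ consist of the vertices in $S$ and the ends of the edges in $S$.
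We write $\partial x$ for $\partial\{x\}$.
Define
\[
f(S)=r(\partial S)-1+\min\{1,|S\cap V|\}.
\]
Thus $f(S)=r(\partial S)-1$ if $S\subseteq L$, and $f(S)=r(\partial S)$ otherwise.
Both $r(\partial S)$ and $\min\{1,|S\cap V|\}$ are nondecreasing and submodular in $S$.
By the Edmonds--Rota theorem, $f$ defines a matroid $\DD$ on $V\cup L$.
We call its independent sets \emph{free}.
From now on, circuits, bases, and spans refer to $\DD$, while $r$ remains the rank function of $\MM$.
A subset of $V$ is free if and only if it is independent in $\MM$.
A free subset of $L$ has at most $n-1$ elements.

A \emph{state} is a map $\varphi$ on $M$ such that $\varphi(j)\in V_j\cup L_j$ for all $j$ and $\varphi(M)$ is free.
An item $j$ is \emph{standing} if $\varphi(j)$ is a vertex, and \emph{parked} otherwise.
Every state has at least one standing item.

A \emph{realization} of $\varphi$ is a transversal $a$ with $a(j)\in\partial\varphi(j)$ for all $j$.
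Every state has a realization by Rado's theorem, since $r(\partial\varphi(X))\ge f(\varphi(X))\ge|X|$ for all nonempty $X\subseteq M$.
A transversal is itself a state, and it is its own unique realization.

The next lemma shows that a standing item is never blocked: if it cannot park on an incident edge, then it can cross that edge.

\begin{lemma}\label{lem:move}
Let $\varphi$ be a state in which an item $y$ stands at $u$.
Let $e=\{u,v\}\in L_y$ and $B=\varphi(M-y)$.
Suppose that $B+e$ is not free, and let $C$ be its unique circuit.
Then $C\subseteq L$, and $(B+e-g)+w$ is free for every $g\in C$ and every end $w$ of $g$.
\end{lemma}

\begin{proof}
We have $e\in C$ and $f(C)<|C|$.
The set $C-e+u$ is contained in $\varphi(M)$, so it is free.
Hence
\[
|C|\le f(C-e+u)\le r(\partial C)\le f(C)+1\le|C|.
\]
Equality holds throughout, which gives $C\subseteq L$ and $r(\partial C)=|C|$.
In particular, every free subset of $C\cup\partial C$ has at most $|C|$ elements.

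We claim that $C-g+w$ is free.
The set $C-g$ is free, and $f(\{w\})=1$ because $\MM$ has no loops.
Every nonempty $S\subseteq C-g$ consists of edges, so $f(S+w)\ge f(S)+1\ge|S|+1$.
This proves the claim.

Consequently, $C-e+u$ and $C-g+w$ are both bases of $C\cup\partial C$, and they have the same span.
Replacing the former with the latter in the free set $B+u$ therefore gives a set of rank $n$ in $\DD$.
This set is $(B+e-g)+w$.
It has at most $n$ elements, so it is free.
\end{proof}

For a standing item $y$ and an incident edge $e=\{u,v\}$, with the notation of the lemma, we define three \emph{moves}.
Each produces a state.
\begin{itemize}
\item \emph{Park.} If $B+e$ is free, put $y$ on $e$.
\item \emph{Slide.} If $B+e$ is not free, put $y$ on $v$. This is the case $g=e$ of the lemma.
\item \emph{Pivot.} If $B+e$ is not free, choose an item $y'\neq y$ with $\varphi(y')\in C$. Put $y$ on $e$, and put $y'$ on an end of the edge $\varphi(y')$.
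\end{itemize}
A park move decreases the number of standing items by one, and the other moves preserve it.

\begin{lemma}\label{lem:round}
If a move turns $\varphi$ into $\psi$, then every realization of $\varphi$ and every realization of $\psi$ are one round apart.
\end{lemma}

\begin{proof}
For each item $j$, the set $\partial\varphi(j)\cup\partial\psi(j)$ is a single vertex or the two ends of an edge of $G_j$.
\end{proof}

\subsection{A Tour of Parking Plans}

A \emph{plan omitting $z\in M$} is a map $\tau$ on $M-z$ such that $\tau(j)\in L_j$ for all $j\ne z$ and $\tau(M-z)$ is free.
The following lemma will supply plans.

\begin{lemma}\label{lem:rank}
For every nonempty $X\subsetneq M$, the set $L_X$ has rank at least $|X|$ in $\DD$.
\end{lemma}

\begin{proof}
Let $I$ be a base of $L_X$.
For nonempty $W\subseteq V_X$, let $I[W]$ be the set of edges of $I$ with both ends in $W$.
Since $I$ is free and $\MM$ has no loops, $|I[W]|\le r(W)-1$.
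Call $W$ \emph{tight} if equality holds.
Every singleton is tight.
If tight sets $W$ and $W'$ intersect, then
\begin{align*}
|I[W\cup W']|&\ge|I[W]|+|I[W']|-|I[W\cap W']|\\
&\ge r(W)+r(W')-r(W\cap W')-1\ \ge\ r(W\cup W')-1,
\end{align*}
so $W\cup W'$ is tight.
Thus the maximal tight sets partition $V_X$.

The ends of every $e\in L_X$ lie in a common tight set.
If $e\in I$, then $\partial e$ is tight.
Otherwise, let $C$ be the circuit in $I+e$.
Then $|I[\partial C]|\ge|C|-1\ge f(C)=r(\partial C)-1$, so $\partial C$ is tight.

Since every $G_j$ is connected, the maximal tight sets are $V_{X_1},\dots,V_{X_s}$ for a partition $X_1,\dots,X_s$ of $X$.
By~\eqref{eq:A}, we obtain $|I|\ge\sum_{t=1}^s (r(V_{X_t})-1)\ge|X|$.
\end{proof}

\begin{lemma}\label{lem:tour}
Let $\lambda=2(n-1)$.
There are plans $\tau_0,\dots,\tau_\lambda$ omitting items $z_0,\dots,z_\lambda$, respectively, such that every item occurs among the $z_t$, and $\tau_{t-1}$ and $\tau_t$ agree on $M\setminus\{z_{t-1},z_t\}$ for $1\le t\le\lambda$.
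\end{lemma}

\begin{proof}
Fix an item $z$.
By Lemma~\ref{lem:rank} and Rado's theorem in $\DD$, there is a plan $\tau$ omitting $z$.
Its image $T$ has $n-1$ elements, so it is a base of $L$.
For $e\in L\setminus T$, let $C(e)$ be the circuit in $T+e$.
Form a digraph on $M$ with an arc from $j$ to $j'\ne z$ whenever $\tau(j')\in C(e)$ for some $e\in L_j\setminus T$.

Let $X$ be the set of items reachable from $z$ in this digraph.
Every edge of $L_X$ is spanned by $\tau(X-z)$, which has $|X|-1$ elements.
Lemma~\ref{lem:rank} therefore gives $X=M$.
Take a breadth-first search tree rooted at $z$.
For each tree arc $(j,j')$, fix an edge $e_{j'}\in L_j\setminus T$ with $\tau(j')\in C(e_{j'})$.

Consider an item $j$, and let $z=j_0,j_1,\dots,j_d=j$ be its path in the tree.
Define $\sigma_j$ on $M-j$ by $\sigma_j(j_{s-1})=e_{j_s}$ for $1\le s\le d$, and let $\sigma_j$ agree with $\tau$ off the path.
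The image of $\sigma_j$ is obtained from $T$ by replacing $\tau(j_s)$ with $e_{j_s}$ for each $s$.
Perform these replacements in the order $s=d,d-1,\dots,1$.
Since the path is shortest, $C(e_{j_s})$ contains no $\tau(j_{s'})$ with $s'>s$.
Hence the current set still contains $C(e_{j_s})-e_{j_s}$ when we come to $s$, and each replacement turns a base of $L$ into a base of $L$.
Thus $\sigma_j$ is a plan omitting $j$.

If $j$ is the parent of $j'$, then $\sigma_j$ and $\sigma_{j'}$ agree outside $\{j,j'\}$.
Let $z_0,\dots,z_\lambda$ be a closed walk that traverses each edge of the tree twice, and put $\tau_t=\sigma_{z_t}$.
\end{proof}

\subsection{Following the Tour}

Fix plans as in Lemma~\ref{lem:tour}.

\begin{lemma}\label{lem:follow}
From any state, at most $4(n-1)(D+1)$ moves lead to a state that agrees with $\tau_\lambda$ on $M-z_\lambda$.
\end{lemma}

\begin{proof}
We proceed in stages $t=0,1,\dots,\lambda$, and denote the current state by $\varphi$.
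In stage $t$, an item $j$ is \emph{settled} if $j\ne z_t$ and $\varphi(j)=\tau_t(j)$.
As long as some item $y\ne z_t$ is standing, we send it on a \emph{trip}, defined as follows.

Choose a path in $G_y$ that starts at $\varphi(y)$, has last edge $\tau_t(y)$, and has at most $D+1$ edges.
Consider its edges in order.
If $y$ can park on the current edge, it does so, and the trip ends.
Otherwise, if the edge is not the last one, $y$ slides across it.
It remains to handle the case where $y$ cannot park on the last edge $e=\tau_t(y)$.
The circuit $C$ of Lemma~\ref{lem:move} is not contained in the free set $\tau_t(M-z_t)$.
Since $e$ belongs to that set, $C-e$ contains $\varphi(y')$ for an item $y'$ that is not settled.
We pivot with this $y'$, and the trip ends.

We count the trips over all stages.
At most $n-1$ trips end with a park move, because the number of standing items never increases and is always positive.
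No trip moves a settled item, and a trip that ends with a pivot settles $y$.
When we pass from stage $t$ to stage $t+1$, every settled item other than $z_{t+1}$ remains settled.
Since at most $n-1$ items are settled at any time, at most $(n-1)+\lambda$ trips end with a pivot.
Thus the procedure terminates after at most $4(n-1)$ trips, each having at most $D+1$ moves.

At the end of stage $t$, the only standing item is $z_t$.
Hence no park move is possible after stage $0$, and every later trip settles the item that makes it.
Let $j\ne z_\lambda$, and let $t<\lambda$ be the last index with $z_t=j$.
Then $j$ makes the first trip of stage $t+1$ and becomes settled.
No later plan omits $j$, so it remains settled to the end.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rado}]
By Section~\ref{sec:stable}, we may assume~\eqref{eq:A}.
Apply Lemma~\ref{lem:follow} to each of the two given transversals, using the same tour.
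The resulting states can differ only in the vertex at which $z_\lambda$ stands.
This item cannot park, since it is the only standing item.
It can therefore slide from one of these vertices to the other in at most $D$ moves.
Choose one realization of each state encountered.
By Lemma~\ref{lem:round}, these realizations join the two transversals in at most
$8(n-1)(D+1)+D\le 8n(D+1)$ rounds.
\end{proof}

\subsection{The Number of Trades}
\label{sec:count}

To finish the proof of Theorem~\ref{thm:char}, we show that each move costs at most one trade in the single-item setting.

Here $r(V_X)$ is the number of agents in $\bigcup_{j\in X}P_j$.
If $X$ is stable, these agents hold the items of $X$ in every assignment, so none of them belongs to $P_j$ for $j\notin X$.
Thus Section~\ref{sec:stable} splits the instance into single-item instances with disjoint sets of agents, and the truncation has no effect.
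A part with one item needs no trade, so consider a part satisfying~\eqref{eq:A}.

Every state has a unique realization.
Indeed, the edges of the parked items, viewed in $G$, form a forest.
A cycle among them, or two copies of one edge, would give a set $S$ with $f(S)=|S|-1$.
In a realization, a component of this forest with $s\ge1$ agents receives $s-1$ parked items, and hence exactly one standing item.
Each parked item is then forced to the end of its edge that is farther from this standing item.

Now let a move of the item $y$ turn $\varphi$ into $\psi$, and let $a$ and $b$ be their realizations.
They differ by disjoint trades.
For every $j\ne y$, we have $\partial\psi(j)\subseteq\partial\varphi(j)$.
If one of the trades did not involve $y$, applying it alone to $a$ would give a second realization of $\varphi$.
Hence there is at most one trade, and Theorem~\ref{thm:char} is proved.

The bound is optimal up to a constant factor, even for rounds on trees.
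Take a path with $d\ge2$ agents, and attach $s\ge d/2$ leaves to each end.
For each edge of the path, introduce an item acceptable only to its two ends.
Add $2s+1$ items acceptable to everyone.
Every agent is a possible holder of every item that she accepts, so Theorem~\ref{thm:char} applies with $n=2s+d$ and $D=d+1$.
In every assignment, exactly one of the $2s+1$ additional items is on the path.
To interchange the contents of the two groups of leaves, each of $2s$ such items must visit all $d$ agents of the path.
This takes at least $2sd\ge n(D-1)/2$ rounds.

\section{General Graphs: Algorithm}

When the condition of Theorem~\ref{thm:char} fails, the reachable assignments still have a simple description.

\begin{theorem}\label{thm:algo}
Let $G$ be any graph, and suppose that the preferences are matroidal.
Given an assignment $a$, we can compute in polynomial time sets $R_j\subseteq N$, $j\in M$, such that an assignment $b$ is reachable from $a$ if and only if $b(j)\in R_j$ for all $j$.
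For such $b$, a sequence of at most $8|M||N|$ rounds from $a$ to $b$ can be found in polynomial time.
In the single-item setting, the same bound holds for trades.
\end{theorem}

\begin{proof}
Say that an assignment $c$ \emph{respects} the sets $R_j$ if $c(j)\in R_j$ for all $j$.
We use the following algorithm.
\begin{enumerate}[Step 1.]
\item Set $R_j=N$ for all $j\in M$.
\item For each $j$, delete from $R_j$ every agent who holds $j$ in no assignment respecting the current sets.
\item For each $j$, replace $R_j$ with the vertex set of the component of $G[R_j]$ containing $a(j)$.
\item If Step~2 or Step~3 changed some set, return to Step~2. Otherwise, stop.
\end{enumerate}
Each test in Step~2 is a matroid intersection problem, and there are at most $|M||N|$ deletions.
Hence the running time is polynomial.

Throughout the algorithm, every assignment reachable from $a$ respects the current sets.
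Step~2 clearly preserves this property.
Step~3 preserves it because, along a sequence of rounds starting at $a$, the holders of $j$ form a walk in $G[R_j]$ starting at $a(j)$.

For the converse, take the final sets and make $j$ unacceptable to every agent outside $R_j$.
The preferences remain matroidal, and the assignments of the new instance are those that respect the final sets.
Since Step~2 changes nothing, the set of possible holders of $j$ is $R_j$.
Since Step~3 changes nothing, $G[R_j]$ is connected.
Theorem~\ref{thm:char} now gives reachability and the stated bounds, because $D+1\le|N|$.

Finally, the construction in Section~\ref{sec:char} takes polynomial time.
We find a proper stable subset by minimizing $r(V_X)-|X|$ with one item forced into $X$ and another forced out, over all such pairs.
We test whether a set $I$ is free by minimizing $f(S)-|S|$ over $S\subseteq I$ with one element forced into $S$, over all such elements.
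This test also lets us find the circuits.
The first plan and the realizations are found by matroid intersection.
\end{proof}

We note three consequences.
First, an agent $i$ can obtain an item $j$ if and only if $i\in R_j$.
More generally, given weights on item--agent pairs, weighted matroid intersection finds a reachable assignment of maximum total weight.

Second, in the single-item setting the reachable assignments are the perfect matchings of an explicit bipartite graph.
They can therefore be sampled almost uniformly in polynomial time, by the algorithm of Jerrum, Sinclair, and Vigoda~\cite{JSV04}.

Third, consider a housing market in which each agent has an arbitrary weak order on the items, and any trade in $G$ is allowed if it makes no participant worse off.
A sequence contains at most $n(n-1)$ trades that make someone strictly better off.
Before, between, and after these trades, every agent stays within one indifference class.
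Regarding this class as her set of acceptable items, we can shorten each such segment to at most $8n^2$ trades.
Thus every reachable assignment is reachable by $O(n^4)$ trades, and reachability belongs to $\mathsf{NP}$.

\section[Short Trades: PSPACE-Completeness]{Short Trades: $\PS$-Completeness}

We next show that one cycle along which the agents may not trade is enough to make the problem hard.

\begin{theorem}\label{thm:short}
Fix $k\ge2$ and a class $\mathcal{G}$ of graphs that is closed under attaching a leaf.
In the single-item setting, consider reachability by trades of length at most $k$ on graphs in $\mathcal{G}$.
This problem can be solved in polynomial time if no graph in $\mathcal{G}$ has a cycle longer than $k$.
Otherwise, it is $\PS$-complete.
\end{theorem}

In the first case, the bound on the length excludes no trade, and Theorem~\ref{thm:algo} applies.
Membership in $\PS$ follows by guessing the trades one at a time and using Savitch's theorem.

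For hardness, fix $F\in\mathcal{G}$ with a cycle $h_0,h_1,\dots,h_{m-1}$, where $m>k$.
We call its vertices \emph{hubs}.
A step from $h_s$ to $h_{s+1}$, with indices modulo $m$, is \emph{forward}, and the opposite step is \emph{backward}.
Every other vertex of $F$ accepts just one item, which nobody else accepts.
We reduce from satisfiability reconfiguration with variables $x_1,\dots,x_p$, by attaching leaves to the hubs.
The idea is that winding around the cycle acts as a bounded counter, whose value selects the variable that may be flipped.
Put $\Lambda=mp$ and $H^*=(m-1)\Lambda$.

\subsection{Construction}

Let $w_0,\dots,w_\ell$ be a walk along the cycle.
The \emph{track} of this walk consists of new items $t_1,\dots,t_\ell$ and $\ell-1$ new leaves.
The item $t_s$ is acceptable to the hubs $w_{s-1}$ and $w_s$.
For $1\le s<\ell$, the $s$th leaf is attached to $w_s$ and accepts exactly $t_s$ and $t_{s+1}$.

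In any assignment, exactly one item of the track is not on these leaves.
We call it the \emph{loose} item; it determines the contents of the leaves.
If the loose item $t_s$ is on $w_{s-1}$ or on $w_s$, the track has \emph{position} $s-1$ or $s$, respectively.
At a position $s$ with $0<s<\ell$, an exchange with the $s$th leaf switches the loose item between $t_s$ and $t_{s+1}$ and preserves the position.
An exchange between hubs that moves the loose item changes the position by one.
We therefore regard a track as a single piece, located where its loose item is, that moves back and forth along its walk.

We introduce the following tracks.
\begin{itemize}
\item For $1\le s\le m-1$, the \emph{counter} $K_s$ starts at $h_s$ and takes $\Lambda$ steps backward.
\item The \emph{master} starts at $h_0$ and takes $mp$ steps forward.
\item A variable $x_q$ that occurs in $d$ clauses has $d+1$ \emph{links}. Each starts at $h_0$ and takes $mq$ steps backward, then $H^*$ steps forward, and then $H^*-mq$ steps backward. It ends at $h_0$.
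\end{itemize}

Next, we attach \emph{stations} to $h_0$.
The station of a variable is one leaf.
The station of a clause consists of three \emph{true leaves} and two \emph{false leaves}.
Each clause also has two \emph{filler} items, acceptable to $h_0$ and to the five leaves of its station.
For a clause containing $x_q$, a value of $x_q$ is \emph{represented} by the true leaves if this value satisfies the clause, and by the false leaves otherwise.
The station of $x_q$ represents both values.

Arrange the station of $x_q$ and the stations of its $d$ clauses in a cyclic order.
Assign one link of $x_q$ to each consecutive ordered pair, and call these two distinct stations its \emph{origin} and \emph{destination}.
The first item of the link is also acceptable to the leaves of its origin that represent $x_q=0$.
Its last item is also acceptable to the leaves of its destination that represent $x_q=1$.
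Finally, the first item of the master is acceptable to all leaves of clause stations, and its $(mq)$th item is acceptable to the station of $x_q$ for each $q$.
There are no other acceptable pairs.

An \emph{encoding} of a satisfying truth assignment $\alpha$ is an assignment of the following form.
The master and all counters have position $0$.
All links of $x_q$ are at their origins if $\alpha(x_q)=0$, and at their destinations if $\alpha(x_q)=1$.
The fillers occupy the two remaining leaves of each clause station.
An encoding exists because each clause has at most two false literals.
It gives exactly one item to every agent, so $|N|=|M|$.

The initial and target assignments are encodings of the two given truth assignments.
The construction takes polynomial time, and the graph belongs to $\mathcal{G}$.

\subsection{Correctness}

Each item is acceptable to at most two hubs, which are consecutive on the cycle.
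Hence a trade of length at least three would have to use the entire cycle.
Since $m>k$, only exchanges are available.

The counters cannot enter stations, so they always occupy $m-1$ hubs.
The remaining hub holds the master, a link, or a filler, which we call the \emph{active} piece.
Let the \emph{height} $H$ be the sum of the positions of the counters.
Then $0\le H\le H^*$.
The position of a counter increases by one when it steps backward, and decreases by one when it steps forward.
Consequently, $H$ increases by one when the active piece steps forward, decreases by one when the active piece steps backward, and is unchanged by all other exchanges.

\begin{lemma}\label{lem:link}
Suppose that a link of $x_q$ becomes active at height $H$.
When it next enters a station, the height is again $H$.
If this station differs from the one it left, then $H=mq$.
\end{lemma}

\begin{proof}
A link leaves and enters stations only at its first or last position.
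Its walk has equally many forward and backward steps, which proves the first statement.
To change stations, the link must pass through all its positions.
The height then takes both values $H-mq$ and $H-mq+H^*$.
Both lie in $[0,H^*]$ only if $H=mq$.
\end{proof}

\begin{lemma}\label{lem:sound}
If an encoding of $\beta$ is reachable by exchanges from an encoding of $\alpha$, then $\beta$ is reachable from $\alpha$ by flips through satisfying truth assignments.
\end{lemma}

\begin{proof}
We show that, whenever the master is active, its position equals the height, and the links occupy the stations prescribed by a satisfying truth assignment reachable from $\alpha$.
This holds initially and persists while the master stays active.

Consider a period from a moment when the master enters a station until it next becomes active.
It enters at position $mq$ for some $0\le q\le p$, where $q=0$ corresponds to a clause station, and it returns at the same position.
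Fillers cannot move between hubs.
Hence, by Lemma~\ref{lem:link}, the height is $mq$ at every change of the active piece in this period, including the last one.
By the same lemma, only links of $x_q$ can change stations, and none can if $q=0$.

Suppose that $q\ge1$.
At the end of the period, all links and fillers are in stations.
The station of a clause containing $x_q$ holds its two fillers and one link of each of its other two variables.
It therefore holds exactly one link of $x_q$, as does the station of $x_q$.
If one link of $x_q$ is at its destination, the next link in the cyclic order cannot be at its origin.
Thus the links of $x_q$ are all at their origins or all at their destinations.

The links now describe a truth assignment that differs from the previous one in at most the value of $x_q$.
Each false literal of a clause occupies one of its two false leaves, so every clause is satisfied.
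\end{proof}

\begin{lemma}\label{lem:complete}
If satisfying truth assignments $\alpha$ and $\beta$ differ in at most one variable, then every encoding of $\beta$ is reachable by exchanges from every encoding of $\alpha$.
\end{lemma}

\begin{proof}
Two encodings of the same truth assignment differ by a permutation of the items in clause stations.
All these items are acceptable to $h_0$, and $h_0$ holds the first item of the master, which all leaves of clause stations accept.
To perform one cycle of the permutation, exchange the master with an item of the cycle.
Then repeatedly exchange the item on $h_0$ with the item on its target leaf, until the master returns.
This settles the case $\alpha=\beta$.

Next, we describe how to move the counters.
Starting from an encoding, a piece that keeps stepping forward meets $K_1,\dots,K_{m-1}$ repeatedly in this order.
During its first $H^*$ steps, it meets each counter $\Lambda$ times, so every counter can make all the required backward steps.
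A backward step of the active piece undoes the last of these counter steps.
Thus an active track can follow its walk in either direction as long as the height stays in $[0,H^*]$, and the positions of the counters depend only on the height.

By symmetry, suppose that $\alpha(x_q)=0$ and $\beta(x_q)=1$.
Move the master to position $mq$, and exchange it with the link in the station of $x_q$.
The height is $mq$, so this link can traverse its whole walk.
At its destination, the leaves representing $x_q=1$ hold one link fewer than in an encoding of $\beta$.
Hence one of them holds a filler.
Exchange the link with this filler, and then exchange the filler with the next link of $x_q$.

Continue in this way through all clauses containing $x_q$.
The last link enters the station of $x_q$ and releases the master.
Returning the master to position $0$ gives an encoding of $\beta$.
The first paragraph completes the proof.
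\end{proof}

Lemmas~\ref{lem:sound} and~\ref{lem:complete} prove Theorem~\ref{thm:short}.

\section[Non-Matroidal Preferences: PSPACE-Completeness]{Non-Matroidal Preferences: $\PS$-Completeness}

We return to bundles and unrestricted rounds.
Let $\Delta$ be a nonempty family of subsets of a finite set $U$, closed under taking subsets.
An agent $i$ has \emph{type $\Delta$} if there are a set $M_i\subseteq M$ and an injection $\pi_i\colon M_i\to U$ such that
$\FF_i=\{S\subseteq M_i\mid \pi_i(S)\in\Delta\}$.

\begin{theorem}\label{thm:type}
Fix $\Delta$, and consider reachability by rounds on arbitrary graphs when all agents have type $\Delta$.
This problem can be solved in polynomial time if $\Delta$ is the family of independent sets of a matroid.
Otherwise, it is $\PS$-complete.
\end{theorem}

\begin{proof}
The first statement follows from Theorem~\ref{thm:algo}, and membership in $\PS$ is shown as before.

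Suppose that $\Delta$ is not a matroid.
For a downward-closed family, it suffices to check the augmentation axiom for pairs $I,J$ with $|I\setminus J|=1$ and $|J\setminus I|=2$ \cite[Theorem~39.1]{S03}.
Hence there are $Z\subseteq U$ and distinct $u,v,v'\in U\setminus Z$ such that
\[
Z+u,\ Z+v+v'\in\Delta,\qquad Z+u+v,\ Z+u+v'\notin\Delta.
\]
A \emph{gate} is an agent of type $\Delta$ whose items corresponding to $Z$ are acceptable to nobody else, so she always holds them.
In addition, she has an \emph{input} item corresponding to $u$, and at most two \emph{output} items corresponding to $v$ and $v'$.
She can hold her input, or any set of her outputs, but not her input together with an output.

We reduce from satisfiability reconfiguration.
Introduce one item for each variable and one for each clause.
For each clause $c$ and each variable $x$ in $c$, introduce a gate $[c,x]$ whose input is the item of $c$.

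For each variable $x$ and each symbol $\gamma\in\{0,*,1\}$, let $c_1,\dots,c_d$ be the clauses that contain $x$ and are not satisfied by $x=\gamma$.
Here, $*$ satisfies no clause.
Introduce a \emph{chain} $(x,\gamma)$ of gates $g_0,\dots,g_d$, where the input of $g_0$ is the item of $x$.
For $1\le t\le d$, introduce two \emph{signal} items.
The first is an output of $g_{t-1}$ and the input of $g_t$.
The second is an output of both $g_t$ and $[c_t,x]$.
Every gate has at most two outputs.

In the graph, join any two gates that share a signal or a clause item.
For each $x$, also join the first gate of the chain $(x,*)$ to the first gates of $(x,0)$ and $(x,1)$.
There are no other edges.

In an assignment, the locations of the variable items define a vector $\xi$ over $\{0,*,1\}$.
By induction along the chain $(x,\xi_x)$, every gate of this chain holds its input.
Its outputs are therefore held by other gates, and in particular each $[c_t,x]$ holds an output.
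Thus the item of a clause $c$ can be on $[c,x]$ only if $x=\xi_x$ satisfies $c$.

Conversely, suppose that every clause is satisfied by some entry of $\xi$.
Then $\xi$ arises from an assignment.
Place the signals of each chain $(x,\xi_x)$ as just described, let every gate of the other chains hold its own outputs, and put each clause item on a gate of a variable that satisfies it.
Moreover, two assignments are one round apart exactly when no coordinate is $0$ in one vector and $1$ in the other.

Choose initial and target assignments whose vectors are the two given truth assignments.
If two satisfying truth assignments differ only in $x$, then every clause is satisfied by a variable other than $x$.
The flip can therefore be simulated by two rounds, passing through $\xi_x=*$.
In the other direction, each vector $\xi$ in a sequence of rounds describes a subcube of satisfying truth assignments, obtained by filling in its stars arbitrarily.
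Each subcube is connected under flips, and consecutive subcubes intersect.
Hence the two given truth assignments are connected by flips.
\end{proof}

\section{Concluding Remarks}

Theorem~\ref{thm:short} does not classify graph classes that are not closed under attaching leaves.
In particular, we do not determine the complexity of reachability by pairwise exchanges when the graph is a cycle.
Theorem~\ref{thm:char} tells us when a Markov chain based on all trading cycles is irreducible, but gives no useful bound on its mixing time.
It would be interesting to find natural conditions under which such a chain mixes rapidly.

\end{document}
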